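# A Round Lower Bound for Exact Transformer Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor-parallel inference synchronises twice in every transformer layer. We prove that this count is optimal for exact computation over the reals when each processor reads less than half of a $d\times d$ matrix per round. In one round, any number of processors may each apply arbitrary smooth functions to at most $M$ words. Arithmetic between rounds is free, and the weights are inputs that may be preprocessed without limit.

Take an $L$-layer transformer of width $d\ge3$ with RMS normalisation, SwiGLU blocks of width at least $d$, two or more heads, and a prompt longer than the head dimension. If $M<d^2/2$, one decoding step on a real input vector needs exactly $2L$ rounds, and $T$ steps with real-valued feedback need exactly $2LT$. For every $M<Ld^2$, at least $2LT/(1+\lfloor 2M/d^2\rfloor)$ rounds are needed.

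A linear bound also holds without normalisation. Running a sigmoid recurrent network for $T$ steps takes at least $\lceil T/3\rceil$ rounds, even when $M$ is only one word less than the input length. So does gradient descent on a logistic loss, when $M$ is below the number of degrees of freedom in the Gram matrix of the data. The proofs use automorphisms of a differential field to cancel the processors of a round one at a time. They do not cover approximate computation or a finite vocabulary.

## 1 Introduction

For $x\in\mathbb R^d$, write $\hat x=x/\sqrt{1+|x|^2}$. Up to rescaling the weights and inputs, this is RMS normalisation. Let $\sigma(z)=e^z/(1+e^z)$ and $d=Hr$. A transformer layer updates the vector $x_t$ at position $t$ by an attention sublayer and then a feed-forward sublayer:

$$
x_t\leftarrow x_t+\sum_{h=1}^H\sum_{j\le t}p_{hj}\,O_h\hat x_j,\qquad
p_{hj}=\frac{\exp(\hat x_j^{\mathsf T}S_h\hat x_t)}{\sum_{i\le t}\exp(\hat x_i^{\mathsf T}S_h\hat x_t)},
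\tag{1}
$$

$$
x_t\leftarrow x_t+\sum_{i=1}^m\sigma(a_i\cdot\hat x_t)\,(a_i\cdot\hat x_t)\,(a_i'\cdot\hat x_t)\,b_i .
\tag{2}
$$

The vectors on the right are those entering the sublayer. Here $S_h=(W_h^K)^{\mathsf T}W_h^Q$ and $O_h=W_h^OW_h^V$, with $W_h^Q,W_h^K,W_h^V,(W_h^O)^{\mathsf T}\in\mathbb R^{r\times d}$ and $a_i,a_i',b_i\in\mathbb R^d$. Each of the $L$ layers has its own weights.

Positions $1,\dots,n$ are the prompt. A position $t\le n+1$ starts from an input vector $u_t$. A later position starts from $u_t$ plus the final vector of position $t-1$. The *$T$-step transformer map* sends the weights and $u_1,\dots,u_{n+T}$ to the final vector of position $n+T$. For $T=1$, it is one ordinary decoding step.

Tensor parallelism splits the heads and neurons among processors and adds their contributions after each sublayer. It uses $2L$ all-reduce operations per step [SPP+19]. The formulas alone do not force these synchronisations. Processors could store encoded weights, repeat one another's work, or evaluate functions that never appear in the network. We allow all of these, and restrict only the *fan-in* $M$: the number of words that one processor reads in one round.

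**Theorem 1.1 (Transformers).** *Let $H\ge2$, $m\ge d\ge3$, $n>r$, and $1\le M<Ld^2$. Every protocol of fan-in $M$ in the model of Section 2 that computes the $T$-step transformer map exactly on a nonempty open input set uses*

$$
R\ \ge\ \frac{2LT}{1+\lfloor 2M/d^2\rfloor}
\tag{3}
$$

*rounds. The number of processors is unrestricted, each may apply arbitrary $C^\infty$ functions, and all inputs except $u_{n+1}$ may be preprocessed for free.*

*If $M<d^2/2$, the optimum is exactly $2LT$. If also $M\ge4d(H+r)$, it is attained using only summation between rounds.*

When $m$ and $n+T$ are $O(d)$, equation (3) is tight up to a constant factor throughout its range. Appendix A gives the protocols.

Normalisation is responsible for the exact constant in our proof. The next theorem shows that linear growth does not depend on it.

**Theorem 1.2 (Recurrences without normalisation).** *The following hold for exact computation in the same model, with free preprocessing of $W$ or $A$.*

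*(a) Let $h_l=\sigma(Wh_{l-1})$, with inputs $W\in\mathbb R^{m\times m}$ and $h_0\in\mathbb R^m$. If $M<m^2+m$, computing $h_T$ takes at least $\lceil T/3\rceil$ rounds. This many rounds suffice when $M>2m$.*

*(b) Fix $\eta\ne0$ and $y\in\mathbb R^m$. Let $\theta_l=\theta_{l-1}-\eta A^{\mathsf T}(\sigma(A\theta_{l-1})-y)$, with inputs $A\in\mathbb R^{m\times d}$ and $\theta_0\in\mathbb R^d$, where $m\ge d$. If $M<md-\binom d2$, computing $\theta_T$ takes at least $\lceil T/3\rceil$ rounds.*

In part (a), one processor of fan-in $m^2+m$ finishes in one round. Removing a single word from its fan-in raises the cost to at least $\lceil T/3\rceil$ rounds, however many processors are added. The theorem also gives tight sequential I/O bounds (Corollary 6.2).

The proof follows the field generated by all computed words and all their derivatives. We ask which layers of exponentials are still algebraically independent over this field. A processor's results are constant in the directions along which its incoming words are constant. Every differential automorphism that fixes the past preserves this property.

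Suppose that a round produces an exponential $e^\zeta$. A power of it splits into a factor due to one processor and a factor due to the others. We apply an automorphism $g$ that fixes the first factor, and divide. That processor disappears, and $\zeta$ becomes a multiple of $\zeta-g\zeta$. In a transformer, $g$ can reverse the sign of the normalising square root unless the processor has read at least $d^2/2$ words. The part of $\zeta$ containing the root survives every division. After all processors have been removed, we are left with an algebraic relation that cannot hold.

**Prior work.** Our starting point is Mausberg's $\Omega(nd+n^2/M)$ I/O bound for one exact attention operation [Mau]. We take from it the open execution path, the factorisation of an epoch through its incoming values, and the idea of a history field of derivatives. That paper counts first derivatives and observes that its count fails for the full differential closure. We use the full closure and measure progress by depth. Derivative methods for communication go back to Abelson [Abe80]; see [BDH+26] for recent two-party bounds.

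For Boolean massively parallel computation, Roughgarden, Vassilvitskii, and Wang prove logarithmic round bounds and show that substantially stronger ones would separate $\mathsf{NC}^1$ from $\mathsf P$ [RVW18]. Chung, Ho, and Sun obtain strong round bounds relative to a random oracle [CHS20]. Merrill et al. give conditional obstacles to parallelising nonlinear recurrent networks [MJL+26]. Kung's degree argument limits the parallel evaluation of nonlinear rational recurrences by arithmetic gates [Kun76], but it does not apply when a gate may have any degree. Devarakonda and Demmel save rounds in logistic regression by replicating a Gram matrix of the sampled data [DD20]. Theorem 1.2(b) concerns processors too small to read such a matrix.

Our protocols are superpositions in the sense of Hilbert's thirteenth problem. Ostrowski studied superpositions with free algebraic operations [Ost20], and Beloshapka studied their depth for functions of two variables [Bel07]. Lemmas 3.1, 3.2, and 4.2 are versions of classical facts in differential algebra [Kol68, Ax71, Ros76], and we include their proofs. Removing one party at a time by taking differences recalls the argument of Babai, Nisan, and Szegedy [BNS92]. We know of no earlier round bound for these networks that grows linearly with depth and permits arbitrary smooth local computation.

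## 2 The protocol and its Taylor series

One block $u$ of the inputs is the *start vector*. It is $u_{n+1}$, $h_0$, or $\theta_0$ in the three problems above. The initial words are the inputs, real constants, and finitely many smooth functions of the inputs other than $u$.

A *round* has a finite, positive number of processors. Each reads a tuple $C$ of at most $M$ words that existed before the round. It writes finitely many words $\phi(C)$, where each $\phi$ is $C^\infty$ near the value of $C$. A locally stored word counts toward $M$ in any round in which it is read.

Before, between, and after the rounds, the protocol may apply $+,-,\times,\div$, and square roots to any words at no cost. Denominators must be nonzero and radicands positive. This includes all-reduce operations of any size. The outputs are designated words.

The protocol may branch on the sign of any computed value, including within a round. Its later choices may depend on all earlier outcomes. It is deterministic, and its decision tree is finite. We count the rounds on a worst-case path.

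A continuous function on a nonempty open set either vanishes there or has a fixed nonzero sign on a smaller such set. As in [Mau, Lemma 2.1], we can therefore fix one path that is followed on a nonempty open set where the protocol is correct. Choose a point of this set, and replace every word by its Taylor series there.

Let $\mathcal S$ be the fraction field of real formal power series at that point, with input derivatives $\partial_1,\dots,\partial_N$. Let $\mathcal S_0$ be the fraction field of the series that do not involve $u$. The quantities in our networks are analytic on all of $\mathbb R^N$. Such a quantity is nonzero in $\mathcal S$ as soon as it is nonzero at one input.

A *differential field* is closed under every $\partial_k$, and a *differential automorphism* commutes with them. A *constant* is killed by all of them. We need one standard existence result.

**Fact 2.1 (A homogeneous extension).** *There is an algebraically closed differential field $\mathbb U\supseteq\mathcal S$ such that every differential automorphism of a differential subfield of cardinality at most $|\mathbb R|$ extends to a differential automorphism of $\mathbb U$.*

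Indeed, $\mathcal S$ embeds in a differentially closed field with $N$ commuting derivations, and the theory of these fields eliminates quantifiers [McG00]. Take a strongly $|\mathbb R|^+$-homogeneous elementary extension [Hod93, Chapter 10].

All fields below lie in $\mathbb U$. A bar denotes algebraic closure, and juxtaposition denotes the field generated by two fields. Derivations extend uniquely to algebraic extensions. The constants of $\mathcal S$ are $\mathbb R$, and those of $\overline{\mathcal S}$ are $\mathbb C$. The *rank* of a subset of $\mathbb U$ is the dimension of the span of its gradients.

## 3 The differential history of a protocol

Put $\mathcal H_0=\overline{\mathcal S_0(u)}$. The *history* after a round is obtained from the previous history by adjoining the words written in that round, together with their derivatives of all orders, and taking the algebraic closure. Each history is a differential subfield of $\overline{\mathcal S}$. It also contains the results of the free operations.

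An *exponential of* $\zeta$ is an element $Y\neq0$ with $\partial_kY=Y\partial_k\zeta$ for all $k$. For an integer vector $\alpha$, write $X^\alpha=\prod_jX_j^{\alpha_j}$.

**Lemma 3.1 (Monomial relations).** *Let $F$ be a differential field and $X$ a tuple of exponentials of elements of $F$. Suppose every constant of $F(X)$ lies in $F$. If $X$ is algebraically dependent over $F$, then $X^\alpha\in F$ for some integer vector $\alpha\ne0$.*

*Proof.* Take a relation with the fewest terms and divide by one of them, obtaining $1+\sum_{\alpha\ne0}f_\alpha X^\alpha=0$. Each $\partial_k$ removes the first term and multiplies every other term by an element of $F$. By minimality it kills every term. Thus each $f_\alpha X^\alpha$ is a constant and lies in $F$. ∎

**Lemma 3.2 (Exponents lie in the base field).** *Let $F\subseteq\overline{\mathcal S}$ be an algebraically closed differential field containing $\mathbb R$. Let $X$ be a tuple in $\overline{\mathcal S}$ of exponentials of elements of $F$, algebraically independent over $F$. If $\zeta$ and an exponential $Y$ of $\zeta$ both lie in $\overline{F(X)}$, then $\zeta\in F$. The same holds for $F=\overline{\mathcal S_0}$ with $u$ in place of $X$.*

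*Proof.* The derivations $D_j=X_j\,\partial/\partial X_j$ form a basis for the derivations of $\overline{F(X)}$ over $F$. They commute with the $\partial_k$, since the commutators kill $F$ and $X$. Hence $c_j=D_jY/Y-D_j\zeta$ is a constant, and lies in $\mathbb C\subseteq F$. Every derivation $D$ over $F$ therefore satisfies

$$
D\zeta=\frac{DY}{Y}-\sum_jc_j\frac{DX_j}{X_j}.
\tag{4}
$$

In the second case the derivatives with respect to $u$ form a basis, so equation (4) holds without the sum.

Suppose $\zeta\notin F$. Complete $\zeta$ to a transcendence basis and take $D=\partial/\partial\zeta$. Expand in Puiseux series in $1/\zeta$, with coefficients algebraic over $F$ and the other basis elements. Every logarithmic derivative is $O(1/\zeta)$, whereas the left side of equation (4) is $1$. ∎

Each of our networks has vectors of exponents $z_1,\dots,z_\ell$, with exponentials $X_l=e^{z_l}$ taken entrywise. We call $X_l$ *level $l$*. Given a history $\mathcal H$, set

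$$
F_l=\overline{\mathcal H(X_1,\dots,X_{l-1})},\qquad E_l=F_l(X_l).
\tag{5}
$$

In every application the entries of $z_l$ lie in $F_l$, so these are differential fields. Level $l$ is *fresh* for $\mathcal H$ if the entries of $X_l$ are algebraically independent over $F_l$. The two lemmas give the following tests, in which $\alpha$ ranges over nonzero integer vectors.

**Corollary 3.3 (Fresh levels).**

*(i) If level $l$ is not fresh, some $\alpha\cdot z_l$ has an exponential in $F_l$.*

*(ii) If no $\alpha\cdot z_1$ lies in $\overline{\mathcal S_0}$, then level $1$ is fresh for $\mathcal H_0$.*

*(iii) If level $l$ is fresh and no $\alpha\cdot z_{l+1}$ lies in $F_l$, then level $l+1$ is fresh.*

## 4 Eliminating the processors of a round

Fix the history $\mathcal H$ before a round. For a processor that reads $C$, define

$$
\Delta_C=\Big\{\delta=\sum_k\xi_k\partial_k:\ \xi_k\in\mathcal H,\ \delta C=0\Big\},\qquad
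\mathcal K_C=\{c\in\mathbb U:\ \delta c=0\text{ for all }\delta\in\Delta_C\}.
$$

**Lemma 4.1 (The field of a processor).**

*(i) The field $\mathcal K_C$ contains every word $\phi(C)$ and every constant of $\mathbb U$.*

*(ii) It has rank at most $M$.*

*(iii) Every differential automorphism of $\mathbb U$ that fixes $\mathcal H$ pointwise maps $\mathcal K_C$ onto itself.*

*(iv) If $G\supseteq\mathcal H$ is a differential field, so is $G\mathcal K_C$.*

*Proof.* Part (i) is the chain rule. The vectors $\xi$ form the kernel of the Jacobian of $C$ over $\mathcal H$, which has dimension at least $N-M$. Gradients of elements of $\mathcal K_C$ are orthogonal to this kernel, proving (ii). An automorphism as in (iii) commutes with every $\delta\in\Delta_C$, as does its inverse.

For (iv), choose entries $y_1,\dots,y_\mu$ of $C$ whose gradients form a basis for the span of all its gradients. Add input coordinates to obtain $y_1,\dots,y_N$ with invertible Jacobian. Let $\delta_1,\dots,\delta_N$ be the $\mathcal H$-linear combinations of the $\partial_k$ dual to these elements. Their commutators are again such combinations and kill every $y_i$, so they vanish.

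The derivations $\delta_{\mu+1},\dots,\delta_N$ span $\Delta_C$. Each $\delta_i$ consequently preserves $\mathcal K_C$, and it also preserves $G$. Every $\partial_k$ is an $\mathcal H$-linear combination of the $\delta_i$, which proves (iv). ∎

Write $\mathcal K_1,\dots,\mathcal K_P$ for the fields of the processors in the round. By (i) and (iv), the next history satisfies

$$
\mathcal H'\subseteq\overline{\mathcal H\mathcal K_1\cdots\mathcal K_P}.
\tag{6}
$$

**Lemma 4.2 (Splitting off one processor).** *Let $G\supseteq\mathcal H$ be a differential field, and let $Y\ne0$ satisfy $\partial_kY/Y\in G$ for all $k$. If $Y\in G\mathcal K_C$, then $Y=ac$ with $a\in G$ and $c\in\mathcal K_C$. If $Y$ is algebraic over $G\mathcal K_C$, then some positive power of $Y$ has this form.*

*Proof.* For $\delta\in\Delta_C$, put $\lambda_\delta=\delta Y/Y\in G$. The $G$-linear span $\mathcal A$ of $\mathcal K_C$ is a ring with fraction field $G\mathcal K_C$. Choose a $G$-basis $(c_i)$ of $\mathcal A$ inside $\mathcal K_C$. Each $\delta$ acts on $\mathcal A$ by differentiating the coordinates in this basis.

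Suppose $Y\in G\mathcal K_C$. The set $I=\{f\in\mathcal A:fY\in\mathcal A\}$ is a nonzero $G$-subspace. It is stable under $\Delta_C$, because $(\delta f)Y=\delta(fY)-\lambda_\delta fY$. Choose a nonzero $f\in I$ with the fewest nonzero coordinates, one of them equal to $1$. Each $\delta f$ has fewer, so $\delta f=0$.

Write $fY=\sum a_ic_i$. Comparing coordinates in $\delta(fY)=\lambda_\delta fY$ gives $\delta a_i=\lambda_\delta a_i$. For any $a_i\ne0$, we obtain $Y/a_i\in\mathcal K_C$.

In the algebraic case, let $Y^e+f_{e-1}Y^{e-1}+\dots+f_0=0$ be the minimal equation, so that $f_0\ne0$. Applying $\delta-e\lambda_\delta$ gives an equation of smaller degree, whose coefficients must vanish. In particular $\delta f_0=e\lambda_\delta f_0$. Thus $Y^e/f_0\in\mathcal K_C$, and the first case applies to $Y^e$. ∎

**Theorem 4.3 (Elimination).** *Let $E$ be a differential field with $\mathcal H\subseteq E\subseteq\overline{\mathcal S}$. For each $i$, let $g_i$ be a differential automorphism of $E\mathcal K_i$ that fixes $\mathcal H\mathcal K_i$ pointwise and maps $E$ onto itself. Suppose $\zeta\in E$ has an exponential algebraic over $E\mathcal K_1\cdots\mathcal K_P$. Then, for some integer $e\ge1$,*

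$$
e\,(1-g_1)\cdots(1-g_P)\,\zeta
\tag{7}
$$

*has an exponential in $E$.*

*Proof.* Let $Y$ be the given exponential. The field $G=E\mathcal K_1\cdots\mathcal K_{P-1}$ is differential by Lemma 4.1(iv). Lemma 4.2 gives $Y^{e}=ac$ with $e\ge1$, $a\in G$, and $c\in\mathcal K_P$.

The field generated by $E$, $c$, and all derivatives of $c$ has cardinality $|\mathbb R|$, and $g_P$ maps it onto itself. By Fact 2.1, this restriction extends to a differential automorphism $g$ of $\mathbb U$. It fixes $c$ and preserves $E$. By Lemma 4.1(iii), it also preserves every $\mathcal K_i$, and hence $G$. Therefore

$$
\Big(\frac{Y}{gY}\Big)^{e}=\frac{a}{ga}\in G.
$$

The left side is an exponential of $e(1-g_P)\zeta\in E$. Repeat with $\mathcal K_{P-1},\dots,\mathcal K_1$. ∎

The results of different processors may satisfy any algebraic relations. The automorphism $g$ may move those results, but it keeps each one in the field of its own processor. This is why the number of processors does not enter our bounds.

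## 5 The normalising factor of a sublayer

Number the sublayers at positions $n+1,\dots,n+T$ in execution order as $l=1,\dots,\ell$, where $\ell=2LT$. Fix one, at position $t$. For an attention sublayer, put

$$
z_{hj}=(\hat x_j-\hat x_1)^{\mathsf T}S_h\hat x_t,\qquad v_{hj}=O_h(\hat x_j-\hat x_1)\qquad(2\le j\le t).
$$

For a feed-forward sublayer, treat each neuron as a head $h$ with the single index $j=2$, and put

$$
z_{h2}=a_h\cdot\hat x_t,\qquad v_{h2}=z_{h2}\,(a_h'\cdot\hat x_t)\,b_h .
$$

These exponents form $z_l$. In both cases, the vector passed to the next sublayer, or to the output, is

$$
x=v_0+\sum_{h}\sum_{j\ge2}p_{hj}v_{hj},\qquad p_{hj}=\frac{e^{z_{hj}}}{1+\sum_{i\ge2}e^{z_{hi}}}.
\tag{8}
$$

Here $v_0$ collects the incoming vector, the terms $O_h\hat x_1$ in the attention case, and $u_{t+1}$ when the position changes.

The prompt vectors at every depth lie in $\mathcal S_0$. By induction on $l$, the entries of $z_l$, $v_0$, and the $v_{hj}$ lie in $F_l$. Moreover $E_l=F_l(p)$, where $p=(p_{hj})_{j\ge2}$. For the vector in equation (8), define

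$$
q_l=1+|x|^2\in F_l[p],\qquad \rho_l=\sqrt{q_l}.
$$

For $l=0$, use $x=u$, $F_0=\overline{\mathcal S_0}$, and $E_0=F_0(u)$.

Select $d$ of the vectors $v_{hj}$ as the columns of a matrix $V_l$. For attention, take $2\le j\le r+1$ in every head. For a feed-forward sublayer, take the first $d$ neurons. The *Gram ratios* of level $l$ are the entries of $V_l^{\mathsf T}V_l$ divided by its first entry.

**Lemma 5.1 (Nondegeneracy).**

*(i) For $0\le l<\ell$ and every integer vector $\alpha\ne0$, we have $\alpha\cdot z_{l+1}=\zeta_0+\zeta_1/\rho_l$ with $\zeta_0,\zeta_1\in E_l$ and $\zeta_1\ne0$. For a single entry with $j=2$, we have $\zeta_0=0$.*

*(ii) The determinant of $V_l$ is nonzero. So is the Gram determinant of $v_{h2}$ and $v_{h'2}$ whenever $h\ne h'$.*

*(iii) The Gram ratios of any $k\le2L$ consecutive levels have rank at least $kd^2/2$.*

*Proof.* Call the $W_h^O$ and $b_i$ *output weights*. When they all vanish, each position keeps its starting vector through every layer. These starting vectors can be chosen freely through the $u_t$.

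For (i), let $x$ be the vector entering sublayer $l+1$, at position $t$. In the feed-forward case, $\zeta_0=0$ and $\zeta_1=\sum_h\alpha_{h2}\,a_h\cdot x$. In the attention case,

$$
\zeta_0=\sum_h\alpha_{ht}\frac{x^{\mathsf T}S_hx}{q_l},\qquad
\zeta_1=\sum_h\Big(\sum_{1<j<t}\alpha_{hj}(\hat x_j-\hat x_1)-\alpha_{ht}\hat x_1\Big)^{\mathsf T}S_hx .
$$

The vectors $\hat x_j$ with $j<t$ have entries in $F_l$. If $\alpha$ is nonzero on head $h$, the bracket is a nontrivial combination of them. Set the output weights and the weights of the other heads to zero. The remaining inputs can then be chosen to make $\zeta_1\ne0$ in either case. Finally $t>2$, so an entry with $j=2$ contributes nothing to $\zeta_0$.

Next write $V_l=B_lD_l$. For attention, $B_l=[W_1^O\cdots W_H^O]$, and $D_l$ is block diagonal with blocks $W_h^V[\hat x_2-\hat x_1\ \cdots\ \hat x_{r+1}-\hat x_1]$. For a feed-forward sublayer, $B_l=[b_1\cdots b_d]$, and $D_l$ is diagonal with entries $z_{h2}(a_h'\cdot\hat x_t)$. At zero output weights, all the $D_l$ are invertible for generic values of the other inputs. Thus $\det V_l\ne0$. For attention, any two vectors $v_{h2}$ are columns of $V_l$. For a feed-forward sublayer, they are nonzero multiples of distinct input vectors $b_h$. This proves (ii).

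For (iii), the $k$ matrices $B_l$ consist of distinct input coordinates. Multiply all output weights by $\varepsilon$. The common factor $\varepsilon^2$ cancels from the Gram ratios, which therefore extend analytically to $\varepsilon=0$ at a generic input. There the $D_l$ are invertible and do not depend on any output weight.

The map $V\mapsto V^{\mathsf T}V$ has rank $\binom{d+1}2$ at an invertible matrix. At $\varepsilon=0$, the Jacobian of the ratios with respect to the $B_l$ is therefore block diagonal, with blocks of rank $\binom{d+1}2-1\ge d^2/2$. A nonzero minor remains nonzero for small $\varepsilon\ne0$, when the scaling is an invertible change of inputs. ∎

If level $l$ is fresh, the $p_{hj}$ are independent variables over $F_l$. By (ii), the quadratic part of $q_l$ has rank at least $d\ge3$. The quadratic part of a product of two affine polynomials has rank at most two. Hence

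$$
q_l\text{ is irreducible},\qquad \rho_l\notin E_l .
\tag{9}
$$

The same holds for $q_0=1+|u|^2$. Lemma 5.1(i) and Corollary 3.3 now show that level $1$ is initially fresh. They also show that, for any history, every level after a fresh level is fresh.

**Lemma 5.2 (What one square root reveals).** *Suppose level $l$ is fresh and $\rho_l\in E_l\mathcal K_C$. Then $\mathcal K_C$ contains the entries of $z_l$ and the Gram ratios of level $l$.*

*Proof.* Write $q=q_l$ and fix $\delta\in\Delta_C$. This derivation preserves $F_l[p]$ and raises degrees by at most one, since

$$
\delta p_{hj}=p_{hj}(\delta z_{hj}-\lambda_h),\qquad \lambda_h=\sum_{i\ge2}(\delta z_{hi})\,p_{hi}.
\tag{10}
$$

Lemma 4.2, applied to $\rho_l$, gives $\delta(q/a^2)=0$ for some nonzero $a\in E_l$. Write $q/a^2=q^\nu f_1/f_2$, where $\nu$ is odd and the polynomials $f_1,f_2$ are prime to $q$. Differentiation gives

$$
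\nu f_1f_2\,\delta q=q\,(f_1\,\delta f_2-f_2\,\delta f_1).
$$

By irreducibility, $\delta q=(\mu_0-2\mu)q$ for some $\mu_0\in F_l$ and some linear form $\mu$ in $p$.

Put $w_h=\sum_jp_{hj}v_{hj}$ and $w=\sum_hw_h$. Comparing cubic parts, using equation (10), gives

$$
\sum_h\lambda_h\,(w_h\cdot w)=\mu\,|w|^2 .
\tag{11}
$$

Setting the variables of all heads but one to zero shows that $\mu=\sum_h\lambda_h$. Now take two heads $h\ne h'$. The terms of bidegrees $(1,2)$ and $(2,1)$ in their variables give

$$
\lambda_h|w_{h'}|^2+\lambda_{h'}(w_h\cdot w_{h'})=0,\qquad
\lambda_h(w_h\cdot w_{h'})+\lambda_{h'}|w_h|^2=0 .
$$

The determinant of this system is nonzero, because its coefficient on $p_{h2}^2p_{h'2}^2$ is the Gram determinant in Lemma 5.1(ii). Thus every $\lambda_h$ vanishes, and $\delta z_l=0$.

It follows that $\delta p=0$ and $\delta q=\mu_0q$. So $\delta$ multiplies all coefficients of $q$ by the same element and kills their ratios. Up to factors of two, these include the Gram ratios. ∎

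*Proof of the lower bound in Theorem 1.1.* Put $k=1+\lfloor2M/d^2\rfloor$, so that $k\le2L$ and $kd^2/2>M$. We claim that if level $l$ is fresh before a round and $l+k\le\ell$, then level $l+k$ is fresh after it.

Suppose not, and put $s=l+k-1$. All fields below refer to the history before the round, for which levels $l,\dots,s$ are fresh. By Corollary 3.3(i), equation (6), and Lemma 5.1(i), some

$$
\zeta=\zeta_0+\zeta_1/\rho_s\qquad(\zeta_0,\zeta_1\in E_s,\ \zeta_1\ne0)
$$

has an exponential algebraic over $E_s(\rho_s)\mathcal K_1\cdots\mathcal K_P$.

First suppose $\rho_s\in E_s\mathcal K_i$ for some $i$. By Lemma 5.2, the field $\mathcal K_i$ contains $z_s$ and the Gram ratios of level $s$. If $s>l$, an entry of $z_s$ with $j=2$ is a nonzero element of $E_{s-1}$ divided by $\rho_{s-1}$. Hence $\rho_{s-1}\in E_{s-1}\mathcal K_i$, and the lemma applies again. Continuing, we find the Gram ratios of all $k$ levels $l,\dots,s$ in $\mathcal K_i$. Their rank exceeds $M$, contrary to Lemma 4.1(ii).

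Thus $\rho_s\notin E_s\mathcal K_i$ for every $i$. Let $g_i$ fix $E_s\mathcal K_i$ and send $\rho_s$ to $-\rho_s$. It is a differential automorphism, by uniqueness of the extension of derivations. Theorem 4.3, with $E=E_s(\rho_s)$, shows that $2^Pe\,\zeta_1/\rho_s$ has an exponential in $E$ for some integer $e\ge1$. Lemma 3.2 puts this exponent in $F_s$. Then $\rho_s\in E_s$, contrary to equation (9). The claim follows.

If $Rk<\ell$, level $1+Rk$ is fresh after the last round, and so is level $\ell$. By equation (8), the output is then a nonconstant affine function of variables independent over the final history. But that history contains the output. Therefore $Rk\ge2LT$. ∎

## 6 Recurrences without normalisation

Both problems in Theorem 1.2 have the form

$$
z_{l+1}=b_l+W\sigma(z_l)\qquad(1\le l\le T),
\tag{12}
$$

where the entries of $b_l$ lie in $F_l$. In (a), take $z_l=Wh_{l-1}$ and $b_l=0$. In (b), take $z_l=A\theta_{l-1}$, $W=-\eta AA^{\mathsf T}$, and $b_l=z_l-Wy$.

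In both cases every entry of $W$ is nonzero. For an integer vector $\alpha\ne0$, the first entry of $\alpha^{\mathsf T}W$ is nonzero, and $\alpha\cdot z_1$ depends on the start vector. By Corollary 3.3, level $1$ is initially fresh, and every level after a fresh level is fresh.

**Lemma 6.1 (What one exponential reveals).** *Suppose level $l$ is fresh and $e^{z_{l+1,j}}$ is algebraic over $E_l\mathcal K_C$. Then $\mathcal K_C$ contains the entries of $z_l$ and row $j$ of $W$.*

*Proof.* The elements $p_i=\sigma(z_{l,i})$ are independent variables over $F_l$, and $E_l=F_l(p)$. Lemma 4.2 gives an integer $e\ge1$ and a nonzero $a\in E_l$ such that every $\delta\in\Delta_C$ satisfies

$$
\frac{\delta a}{e\,a}=\delta z_{l+1,j}=\delta b_{l,j}+\sum_i(\delta W_{ji})\,p_i+\sum_iW_{ji}(\delta z_{l,i})\,p_i(1-p_i).
$$

Define the degree of a rational function in $p$ as that of its numerator minus that of its denominator. Since $\delta$ raises degrees by at most one, the left side has degree at most one. The quadratic terms on the right must vanish, so $\delta z_l=0$. Then $\delta p=0$, and the left side has degree at most zero. Hence $\delta W_{ji}=0$ for all $i$. ∎

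*Proof of the lower bounds in Theorem 1.2.* Suppose level $l$ is fresh before a round and $l+3\le T$. We show that level $l+3$ is fresh after it. Write $F=F_{l+2}$ and $Z=(Z_1,\dots,Z_m)=X_{l+2}$.

We first show that $Z_1$ is transcendental over every $F\mathcal K_i$. Otherwise it is algebraic over $E_{l+1}\mathcal K_i$, and Lemma 6.1 puts $z_{l+1}$ in $\mathcal K_i$. Every $e^{z_{l+1,j}}$ then lies in $\mathcal K_i$ too. A second application, for all $j$, puts $W$ and $z_l$ in $\mathcal K_i$.

In (a), the pair $(W,z_l)$ has rank $m^2+m$, because $h_0\mapsto z_l$ has invertible Jacobian when $W$ is invertible. In (b), $W$ has rank $md-\binom d2$ as a set of functions, because $AA^{\mathsf T}$ determines a full-rank $A$ exactly up to an orthogonal factor on the right. Both ranks exceed $M$, contrary to Lemma 4.1(ii).

Fix $i$ and put $G=\overline{F\mathcal K_i}$. The lattice $\Lambda=\{\beta\in\mathbb Z^m:Z^\beta\in G\}$ has torsion-free quotient, since $G$ is algebraically closed. It omits the first unit vector. There is therefore an integer vector $\nu$ orthogonal to $\Lambda$ with $\nu_1\ne0$.

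Extend a basis of $\Lambda$ to a basis of $\mathbb Z^m$. The field $G$ contains all constants, so Lemma 3.1 makes the monomials $Z^\beta$ of the added basis vectors algebraically independent over $G$. Multiplying each by $2^{\nu\cdot\beta}$ defines a differential automorphism $g_i$ of $G(Z)$ over $G$. It satisfies

$$
g_iZ_j=2^{\nu_j}Z_j .
$$

Its restriction to $E\mathcal K_i$, where $E=F(Z)$, meets the hypotheses of Theorem 4.3.

If level $l+3$ is not fresh after the round, some $\zeta=\alpha\cdot z_{l+3}$ with $\alpha\ne0$ has an exponential algebraic over $E\mathcal K_1\cdots\mathcal K_P$. By equation (12), $\zeta=\sum_jf_j(Z_j)$, where the $f_j$ are rational functions over $F$ and $f_1$ is nonconstant.

Each operator $1-g_i$ preserves this form. Indeed, it multiplies the coefficient of $Z_1^s$ in the Laurent expansion of $f_1$ by $1-2^{\nu_1s}$, which is nonzero for $s\ne0$. The element in equation (7) thus lies outside $F$ but has an exponential in $F(Z)$. This contradicts Lemma 3.2.

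If $3R<T$, level $T$ is consequently fresh after the last round. Then $z_{T+1}$ does not lie in the final history. But it is a polynomial in the inputs and the output. Hence $3R\ge T$. ∎

**Corollary 6.2 (Sequential I/O).** *Put $\Gamma=m^2$ for the recurrence in Theorem 1.2(a), and $\Gamma=md-\binom d2-1$ for that in (b). Every bounded deterministic real-arithmetic program with $M<\Gamma$ fast words that computes the $T$th iterate exactly makes at least $(T/3-1)(\Gamma-M)$ transfers in the worst case. Arbitrary smooth operations on the fast words are allowed.*

*Proof.* Cut an open execution path with $I$ transfers into at most $I/(\Gamma-M)+1$ epochs, each with at most $\Gamma-M$ transfers. Everything computed in an epoch is a smooth function of its initial cache and the older words that it loads. The epoch is therefore a round with one processor of fan-in $\Gamma$. Apply Theorem 1.2. ∎

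For $T\ge4$ and $4\le M\le\Gamma/2$, this matches direct evaluation up to a constant factor. These functions involve only $Tm$ exponentials, so the first-derivative count of [Mau, Theorem 3.2] gives at most $Tm/(4M)$.

## 7 What the round bounds do not cover

Exactness and regularity are both needed. On a compact set, polynomials approximate our networks, and polynomials cost no rounds in this model. If merely continuous local functions were allowed, Kolmogorov's theorem would give an exact two-round protocol of fan-in one on a cube [Kol57]. The theorems make no assertion about floating-point computation.

The weights must be inputs. If they were fixed, a single local function could have them built in. The start vector must also range over an open set. With a finite vocabulary, unlimited preprocessing could tabulate every continuation, so equation (3) is not a lower bound for speculative decoding of discrete tokens.

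Finally, the constant in Theorem 1.1 belongs to the architecture in equations (1) and (2). Running attention and feed-forward blocks side by side changes the function and can save rounds. We have not treated ReLU or GELU activations.

## A The upper bounds

**One round per sublayer.** Preprocessing supplies the prompt vectors at every depth. The exponentials of one sublayer take one round at fan-in one, and all other operations are free. Thus $2LT$ rounds suffice for every $M\ge1$.

**Summation only.** In an attention round, processor $(h,j)$ reads $x_t$, $x_j$, and the $4dr$ weights of head $h$. It writes $\exp(\hat x_j^{\mathsf T}S_h\hat x_t)$ and the product of this number with $O_h\hat x_j$. These results are summed over $j$.

In the next round, the processor for neuron $i$ reads $x_t$, the $H(d+1)$ sums, and $a_i,a_i',b_i$. It completes equation (1) locally and writes its term of equation (2). One processor also writes the result of equation (1). A summation finishes the layer, and adds $u_{t+1}$ when required. The fan-ins are $4dr+2d$ and $H(d+1)+4d$, both at most $4d(H+r)$.

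**Several layers per round.** The weights of one layer and its earlier incoming vectors occupy at most $B=4d^2+3md+(n+T)d$ words. If $M\ge2B$, one processor can evaluate $\lfloor(M-d)/B\rfloor\ge M/(4B)$ consecutive layers. This gives at most $T(1+4LB/M)$ rounds. Use the first protocol when $M<2B$. For $B=O(d^2)$ and $M<Ld^2$, the cost is within a constant factor of equation (3).

**Three recurrent steps per round.** Given $z_l=Wh_{l-1}$, processor $(i,j)$ reads $z_l$, row $W_j$, and the entry $W_{ij}$. Its fan-in is at most $2m+1$. It writes

$$
\exp\big(W_{ij}\,\sigma(W_j\cdot\sigma(z_l))\big).
$$

The product over $j$ is $e^{z_{l+2,i}}$. Free arithmetic now gives $h_{l+2}$ and $z_{l+3}$. One or two remaining steps take a single round, so $\lceil T/3\rceil$ rounds suffice.

## AI methodology

This paper was written by an AI model. Its proofs have not been formalised or independently reviewed.
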